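# Nearly matching bounds on the best contraction factor of gradient-based iterations for rectangular matrix equations

Claude

*Autonomous unpublished manuscript*

**Abstract**— The gradient-based iteration of Xie, Yang, Ding and Ding solves matrix equations with plain terms $AXB$ and transposed terms $CX^{\mathrm T}D$. We ask how fast it can converge when the coefficients are as favourable as possible. Suppose that there are $t$ terms, the unknown is $m\times n$, the right-hand side is $r\times s$, and $mn=rs$. Unless $r/m$ or $s/m$ lies in a finite set depending only on $t$, the contraction factor exceeds $1/(20t)$ for all coefficient matrices and all step sizes. For equations with bounded condition number, a similar bound holds for every approximate inverse made of such terms. Conversely, whenever $1/2\le r/m\le2$ and $\eta>0$, some $t$-term equation has contraction factor at most $C_\eta t^{-1+\eta}$, with $C_\eta$ independent of the sizes.

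## I. Introduction

Lyapunov and Sylvester equations are special cases of

$$\mathcal L(X):=\sum_{i=1}^{p}A_iXB_i+\sum_{i=1}^{q}C_iX^{\mathrm T}D_i=F, \tag{1}$$

where $X\in\mathbb R^{m\times n}$ and $F\in\mathbb R^{r\times s}$. We say that $\mathcal L$ *has $t$ terms* if $p+q\le t$, and we call the first $p$ terms *plain*. We assume throughout that $mn=rs$, which is necessary for (1) to have a unique solution for every $F$.

Xie, Yang, Ding and Ding [1] derived the gradient-based iterative (GI) algorithm

$$X(k)=X(k-1)+\frac{\mu}{p+q}\mathcal L^*[F-\mathcal L(X(k-1))],$$

where $\mathcal L^*$ is the adjoint. Over $k$ steps, the Frobenius norm of its error is multiplied in the worst case by exactly $\rho^k$, where

$$\rho:=\Big\|I-\frac{\mu}{p+q}\mathcal L^*\mathcal L\Big\|$$

is the *contraction factor*. They observed that convergence is fast for small condition numbers and asked for the best step size $\mu$.

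Later work improves the iteration for given coefficients. Zhou, Lam and Duan found the optimal constant step for general linear matrix equations [2]. Kittisopaporn and Chansangiam optimized each step for equations with transposes [3]. Voet constructed approximate inverses of low Kronecker rank [4]. This paper looks for a limit that survives every choice of $\mu$ and every change of coefficients that keeps the sizes and the number of terms.

If $r=m$, the equation $X=F$ shows that there is no such limit. For other sizes, the closest results concern rank and dissection. By Gesmundo, Lysikov and Steffan [5], three plain terms can give a nonsingular $\mathcal L$ whenever $1/2\le r/m\le2$, but no bound on the condition number results. Cutting $X$ into submatrices and reassembling them gives an isometry, and hence $\rho=0$. If $r/m=a/b\ge1$ in lowest terms, Kenyon's tilings [6] do this with $a/b+O(\log b)$ terms. Dehn's theorem on incommensurable rectangles [7] is the classical obstruction to using a bounded number of pieces. It says nothing about general coefficient matrices or approximate isometries.

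We prove two results.

- Unless $r/m$ or $s/m$ lies in a finite set depending only on $t$, **every** $t$-term equation has $\rho>1/(20t)$ for every $\mu$. This is a case of a bound for all approximate inverses of the form (1) (Theorem 1).
- For **all** sizes with $mn=rs$, one can achieve $\rho\le\varepsilon$ with $\max\{r/m,m/r\}+C_\eta\varepsilon^{-1-\eta}$ plain terms (Theorem 2).

Thus a Dehn-type obstruction holds for arbitrary coefficient matrices, and for $1/2\le r/m\le2$ its worst-case size is $t^{-1+o(1)}$.

Several tools are borrowed. Pairing the left coefficients of one example with the right coefficients of another follows Junge and Pisier [8]. The determinant argument behind Lemma 3 adapts Pisier's operator space version of John's theorem [9]. The additional work in Section II handles cancellation between plain and transposed terms and extracts the constraint on the sizes. The construction uses the rotations of Lubotzky, Phillips and Sarnak [10], the expander test for maximal entanglement of Aharonov et al. [11], Eilenberg's telescoping trick, and gradual interpolation in the manner of Berg [12].

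Section II proves the lower bound and Section III gives the construction. Section IV contains three examples, and Section V concludes.

## II. A lower bound for all coefficient matrices

We write $\langle X,Y\rangle=\mathrm{tr}[X^{\mathrm T}Y]$, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the spectral norm of a matrix or an operator. A *contraction* has spectral norm at most 1. Projectors are orthogonal, and $\mathrm{cond}[\mathcal L]=\|\mathcal L\|\|\mathcal L^{-1}\|$.

The plan is to sort all rapidly solvable equations into finitely many classes. Two equations in one class can be combined into an almost injective operator, and counting dimensions then relates their sizes.

Plain and transposed terms can cancel, so a small operator may have large coefficients. The first lemma confines this effect to a small subspace.

*Lemma 1:* Let $\mathcal L$ have $t$ terms and $\|\mathcal L\|\le1$. There are subspaces $U_1\subset\mathbb R^m$ and $U_2\subset\mathbb R^n$, of dimension at most $t^2$, with the following property. If $\Pi_1,\Pi_2$ are projectors whose ranges contain $U_1,U_2$, then $X\mapsto\mathcal L(X-\Pi_1X\Pi_2)$ can be written with $2t$ terms whose coefficients are contractions.

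*Proof* We may assume that the $B_i$ are linearly independent. Choose unit vectors $y_j,z_j$ maximizing $|\det[y_j^{\mathrm T}B_iz_j]|$. Change the basis of the span of the $B_i$, adjusting the $A_i$, so that $y_j^{\mathrm T}B_iz_j=\delta_{ij}$. Maximality gives $\|B_i\|\le1$. In the same way, arrange that $\|C_i\|\le1$ and $w_j^{\mathrm T}C_iv_j=\delta_{ij}$ for unit vectors $w_j,v_j$.

Let $U_1$ be spanned by the $2pq\le t^2$ vectors $D_iz_j$ and $A_i^{\mathrm T}w_j$. For $x\perp U_1$,

$$A_jx=\mathcal L(xy_j^{\mathrm T})z_j,\qquad x^{\mathrm T}D_j=w_j^{\mathrm T}\mathcal L(xv_j^{\mathrm T}).$$

Hence $A_j(I-\Pi_1)$ and $(I-\Pi_1)D_j$ are contractions, and $X\mapsto\mathcal L((I-\Pi_1)X)$ has $t$ terms with contractive coefficients. Applying this to $X\mapsto\mathcal L(X^{\mathrm T})$ gives $U_2$ and the same conclusion for $X\mapsto\mathcal L(X(I-\Pi_2))$. Finally,

$$X-\Pi_1X\Pi_2=(I-\Pi_1)X+\Pi_1X(I-\Pi_2).\qquad\square$$

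Fix an integer $R\ge1$ and $0<\gamma<1$. A *weight* is a positive semidefinite matrix of Frobenius norm at most 1. Let $a=(a_1,\dots,a_R)$ be contractions of equal size. A random pair $(W,Z)$ of weights, taking finitely many values, defines the Gram matrix

$$G=\big[\mathbb E\,\mathrm{tr}[a_i^{\mathrm T}Wa_jZ]\big]_{i,j=1}^R .$$

It is positive semidefinite, with entries in $[-1,1]$. Let $\mathcal G(a)$ be the closure of the set of these matrices. Define $\mathcal G_\gamma(a)$ in the same way under the restriction $\|\mathbb EZ^2\|\le\gamma^2$. Both sets are compact and convex.

We apply these definitions to operators

$$\Delta(X)=\sum_{i=1}^R\big(a_iXb_i^{\mathrm T}+c_iX^{\mathrm T}d_i^{\mathrm T}\big) \tag{2}$$

whose coefficients are contractions.

*Lemma 2:* If $G\in\mathcal G_\gamma(a)$ and $H\in\mathcal G(b)$, then

$$\mathrm{tr}[GH]\le\|\Delta\|^2+2R^2\gamma .$$

The same holds with $(a,b)$ replaced by $(b,a)$, $(c,d)$ or $(d,c)$.

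*Proof* By continuity, we may let $G$ and $H$ come from independent pairs $(W_1,Z_1)$ and $(W_2,Z_2)$. Consider

$$X\mapsto W_1^{1/2}\Delta(Z_1^{1/2}XZ_2^{1/2})W_2^{1/2}.$$

The matrix of this operator has squared Frobenius norm

$$\mathrm{tr}[\Delta^*(W_2\otimes W_1)\Delta(Z_2\otimes Z_1)]\le\|\Delta\|^2 .$$

The expected squared Frobenius norm of its plain part is $\mathrm{tr}[GH]$. The inner product of its $i$th plain term with its $j$th transposed term is

$$\mathrm{tr}[a_i^{\mathrm T}W_1c_jZ_2b_i^{\mathrm T}W_2d_jZ_1],$$

which has modulus at most $\|W_2d_jZ_1\|_F$. By independence,

$$\mathbb E\|W_2d_jZ_1\|_F^2=\mathbb E\,\mathrm{tr}\big[d_j^{\mathrm T}W_2^2d_j\,\mathbb EZ_1^2\big]\le\gamma^2 .$$

Expanding the square proves the bound. For the other cases, apply it to $\Delta(X^{\mathrm T})^{\mathrm T}$, $\Delta(X^{\mathrm T})$ and $\Delta(X)^{\mathrm T}$. □

Choose $G_a\in\mathcal G_\gamma(a)$ maximizing $\det[G+\gamma I]$, and put $\Sigma_a=G_a+\gamma I$. Differentiating along the segment from $G_a$ to $G$ gives

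$$\mathrm{tr}[\Sigma_a^{-1}G]\le\mathrm{tr}[\Sigma_a^{-1}G_a]\le R,\qquad G\in\mathcal G_\gamma(a). \tag{3}$$

The *signature* of (2) consists of $G_a,G_b,G_c,G_d$, with entries rounded down to multiples of $\gamma/R$. There are at most $(2R/\gamma+2)^{4R^2}$ signatures, whatever the matrix sizes.

*Lemma 3:* Let $\Delta,\Delta'$ have the form (2), equal signatures and norms at most $\epsilon$. Their sizes may differ. Put

$$\beta^2=R(\epsilon^2+4R^2\gamma),\qquad K=\lceil\gamma^{-6}\rceil .$$

Then $\mathcal U(X)=\sum_i a_iXb_i'^{\mathrm T}$ is the sum of an operator of rank at most $K$ and an operator of norm at most $2\beta+R\gamma$. The same holds with $(a,b')$ replaced by $(a',b)$, $(c,d')$ or $(c',d)$.

*Proof* Let $X,Y$ be random matrices with finitely many values and Frobenius norms at most 1. We claim that

$$|\mathbb E\langle Y,\mathcal U(X)\rangle|\le\beta\quad\text{if }\ \|\mathbb EXX^{\mathrm T}\|\le\gamma^2\ \text{ or }\ \|\mathbb EX^{\mathrm T}X\|\le\gamma^2. \tag{4}$$

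By the singular value decomposition, $X=\xi_1\xi_2^{\mathrm T}$ with $\xi_1\xi_1^{\mathrm T}=(XX^{\mathrm T})^{1/2}$ and $\xi_2\xi_2^{\mathrm T}=(X^{\mathrm T}X)^{1/2}$. Factor $Y=\zeta_1\zeta_2^{\mathrm T}$ likewise. Then

$$\langle Y,\mathcal U(X)\rangle=\sum_i\langle\zeta_1^{\mathrm T}a_i\xi_1,\ \zeta_2^{\mathrm T}b_i'\xi_2\rangle .$$

Under the first condition in (4), the two lists on the right have expected Gram matrices $G\in\mathcal G_\gamma(a)$ and $H\in\mathcal G(b')$. Equality of signatures gives $\Sigma_a\preceq G_{a'}+2\gamma I$. The Cauchy–Schwarz inequality, (3) and Lemma 2 for $\Delta'$ yield

$$|\mathbb E\langle Y,\mathcal U(X)\rangle|^2\le\mathrm{tr}[\Sigma_a^{-1}G]\,\mathrm{tr}[\Sigma_aH]\le R(\epsilon^2+2R^2\gamma+2R\gamma)\le\beta^2 .$$

Under the second condition, use $\Sigma_{b'}\preceq G_b+2\gamma I$ and Lemma 2 for $\Delta$. This proves (4).

We may assume that $\mathrm{rank}[\mathcal U]\ge K$. Choose $(X,Y)$ uniformly among the $K$ leading pairs of singular vectors of $\mathcal U$. Let $P_1,P_2$ be the spectral projectors of $\mathbb EXX^{\mathrm T}$ and $\mathbb EX^{\mathrm T}X$ for the eigenvalues above $\gamma^2$. Their ranks are at most $\gamma^{-2}$. In

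$$X=(I-P_1)X+P_1X(I-P_2)+P_1XP_2,$$

(4) applies to the first two summands. Bessel's inequality gives $\mathbb E\|P_1XP_2\|_F^2\le\gamma^{-4}/K\le\gamma^2$. Since $\|\mathcal U\|\le R$, the $K$th singular value of $\mathcal U$ is at most $\mathbb E\langle Y,\mathcal U(X)\rangle\le2\beta+R\gamma$. The other three cases are identical. □

*Theorem 1:* There is an absolute constant $C$ with the following property. For integers $t,u\ge1$ and $\kappa\ge1$, there is a set $\Lambda(t,u,\kappa)$ of at most $(2tu\kappa)^{C(tu)^2}$ rational numbers such that, if $mn=rs$ and neither $r/m$ nor $s/m$ belongs to it, then

$$\max\{\|I-\mathcal M\mathcal L\|,\ \|I-\mathcal L\mathcal M\|\}>\frac1{20\sqrt{tu}} \tag{5}$$

for every $t$-term operator $\mathcal L:\mathbb R^{m\times n}\to\mathbb R^{r\times s}$ with $\mathrm{cond}[\mathcal L]\le\kappa$ and every $u$-term operator $\mathcal M:\mathbb R^{r\times s}\to\mathbb R^{m\times n}$.

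*Proof* Consider all pairs $(\mathcal L,\mathcal M)$ of this kind, of all sizes with $mn=rs$, that violate (5). Put

$$\nu=\frac1{2\kappa},\qquad R=6tu,\qquad\gamma=\frac{\nu^2}{400R^3},\qquad\epsilon=\frac{\nu}{20\sqrt{tu}} .$$

Scale $\mathcal L$ and $\mathcal M$ reciprocally so that $\|\mathcal L\|=1$. Since $\mathcal M=(\mathcal M\mathcal L)\mathcal L^{-1}$, we have $\|\nu\mathcal M\|\le1$.

Apply Lemma 1 to $\mathcal L$ and $\nu\mathcal M^*$, with common projectors $\Pi_1,\Pi_2$ of rank at most $t^2+u^2$. Let $\mathcal J(X)=X-\Pi_1X\Pi_2$. After padding with zeros, $\mathcal L_1=\mathcal L\mathcal J$ and $\mathcal M_1=\nu\mathcal J\mathcal M$ have exactly $2t$ and $2u$ terms, with contractive coefficients. The operator

$$\Delta=\mathcal M_1\mathcal L_1-\nu\mathcal J \tag{6}$$

equals $\nu\mathcal J(\mathcal M\mathcal L-I)\mathcal J$, so $\|\Delta\|\le\epsilon$. Expanding (6) term by term in a fixed order and padding with zeros puts it in the form (2).

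Label the pair by this signature and by the numbers of plain terms in $\mathcal L_1$ and $\mathcal M_1$. Give it a second label by exchanging the roles of $\mathcal L$ and $\nu\mathcal M$.

Take two pairs with the same labels, of sizes $v=(m,n,r,s)$ and $v'=(m',n',r',s')$. In $\mathcal L_1,\mathcal M_1,\mathcal J,\Delta$, replace each coefficient by the block diagonal matrix formed from its two versions. Identity (6) persists, because the expansion was formal. Restrict all operators to matrices with zero diagonal blocks. Then $\mathcal L_1$ maps a space of dimension $mn'+m'n$ to one of dimension $rs'+r's$, and $\Delta$ sends $(X_{12},X_{21})$ to

$$\Big(\sum_i\big(a_iX_{12}b_i'^{\mathrm T}+c_iX_{21}^{\mathrm T}d_i'^{\mathrm T}\big),\ \ \sum_i\big(a_i'X_{21}b_i^{\mathrm T}+c_i'X_{12}^{\mathrm T}d_i^{\mathrm T}\big)\Big).$$

Lemma 3 applies with $\beta^2=\nu^2/40$. It shows that this $\Delta$ is an operator of rank at most $4K$ plus one of norm at most $4\beta+2R\gamma<\nu$. Its eigenspace for $-\nu$ therefore has dimension at most $4K$.

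By (6), this eigenspace contains every $X\in\ker\mathcal L_1$ with $\mathcal J(X)=X$. The last equation imposes at most $2(t^2+u^2)^2\le K$ conditions. Hence $\dim\ker\mathcal L_1\le5K$, and so

$$Q(v,v'):=mn'+m'n-rs'-r's\le5K .$$

The second label gives $Q(v,v')\ge-5K$.

Now consider all size vectors that occur with given labels. Choose among them a basis $v_1,\dots,v_k$ of their span, where $k\le4$. Divide them into at most $(10K+1)^4$ classes according to the integers $Q(v,v_i)$. If $v,v'$ are in the same class, then $Q(v-v',\cdot)$ vanishes on the span, so $Q(v,v')=Q(v',v')=0$. But $mn=rs$ and $m'n'=r's'$ give

$$Q(v,v')=mm'\Big(\frac rm-\frac{r'}{m'}\Big)\Big(\frac sm-\frac{s'}{m'}\Big).$$

Choose one $v'$ from each class, and put $r'/m'$ and $s'/m'$ into $\Lambda$. Every pair violating (5) then has $r/m\in\Lambda$ or $s/m\in\Lambda$. Finally,

$$|\Lambda|\le2(10K+1)^4\big[(2t+1)(2u+1)(2R/\gamma+2)^{4R^2}\big]^2\le(2tu\kappa)^{C(tu)^2}.\qquad\square$$

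The two operators in (5) propagate the error and the residual of the iteration $X\leftarrow X+\mathcal M(F-\mathcal L(X))$. For the GI algorithm, the assumption on the condition number can be removed.

*Corollary 1:* If $mn=rs$ and $r/m,\,s/m\notin\Lambda(t,t,2)$, then $\rho>1/(20t)$ for every $t$-term equation (1) and every $\mu>0$.

*Proof* If $\rho\le1/(20t)$, then $\mathrm{cond}[\mathcal L]^2\le21/19$. For $\mathcal M=\mu\mathcal L^*/(p+q)$, both norms in (5) equal $\rho$, a contradiction. □

## III. Equations that nearly attain the bound

We work over $\mathbb C$ until the proof of Theorem 2, and write $[x\times y]$ for $\mathbb C^{x\times y}$, allowing zero sides. A *figure* is a finite orthogonal sum of such *blocks*. Its *size* is the sum of $x+y$ over its blocks.

A linear map $T$ between figures is an array of maps between blocks. Its *length* $\ell(T)$ is the least total number of plain terms in this array. Length is subadditive, submultiplicative and invariant under adjoints. The *defect* of $T$ is $\|I-T^*T\|$.

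A *dissection* partitions the entries of one figure into submatrices, called pieces, and copies them onto submatrices that partition another figure. It is unitary, and its length is at most its number of pieces. Under composition, the numbers of pieces at most multiply. Constants in $O(\cdot)$ are absolute unless a subscript shows otherwise.

Call a figure *$h$-reduced* if its sides are at most $4h$ and it has the form

$$[x_1\times y_1]\oplus[x_2\times y_2]\oplus[x_3\times h]\oplus[h\times y_4].$$

*Lemma 4:* Let $h,k$ be positive integers. Let $\mathcal T,\mathcal T'$ have equal dimension, at most four blocks each, and sides at most $kh$. Suppose that in each figure at most two blocks have no side divisible by $h$. Then there are dissections, with $O_k(1)$ pieces,

$$\mathcal T\to\mathcal T_1\oplus\mathcal S,\qquad\mathcal T'\to\mathcal T_1'\oplus\mathcal S,$$

where $\mathcal S$ is a sum of blocks $[h\times h]$, and $\mathcal T_1,\mathcal T_1'$ are $h$-reduced of equal dimension less than $4h^2$. If $h=1$, this dimension is zero.

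*Proof* Cut each figure along a grid of mesh $h$. This gives squares, at most two corners, strips with $h$ columns and strips with $h$ rows. Join the strips of each kind and cut off further squares. Four blocks remain, each of dimension less than $h^2$. The numbers of squares obtained from the two figures therefore differ by at most three. Attach the surplus squares to the block with $h$ columns. □

Suppose that $\mathcal T_0,\mathcal T_0'$ are produced by Lemma 4 with $h=h_0$, a power of 4. Put $h_j=4^{-j}h_0$. Repeated use of the lemma with $k=16$ gives $h_j$-reduced figures $\mathcal T_j,\mathcal T_j'$ of size $O(h_j)$. Once $h_j\le1$, we take all their sides to be zero. Both $\mathcal T_j\oplus\mathcal T_{j+1}'$ and $\mathcal T_j'\oplus\mathcal T_{j+1}$ dissect into $\mathcal T_{j+1}\oplus\mathcal T_{j+1}'$ and the same squares. Hence there are dissections, with $O(1)$ pieces each,

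$$\theta_j:\mathcal T_j\oplus\mathcal T_{j+1}'\to\mathcal T_j'\oplus\mathcal T_{j+1}. \tag{7}$$

Their direct sum exchanges $\mathcal T_0$ for $\mathcal T_0'$ and restores all the other figures. Its number of pieces, however, can grow with $\log h_0$. The next lemma performs all the steps $j\ge J$ at once on a subspace.

We use the following theorem of Lubotzky, Phillips and Sarnak [10]. *If $N-1$ is a prime congruent to 1 modulo 4, there is an inverse-closed set of rotations $g_1,\dots,g_N$ such that $\|\sum_k\pi(g_k)\|\le2\sqrt{N-1}$ for every nontrivial irreducible unitary representation $\pi$ of $SO(3)$.* Fix such an $N$.

*Lemma 5:* For every $J\ge0$ there is a figure $\mathcal H=\mathcal T_J\oplus\mathcal T_J'\oplus\mathcal Q$, with $O(1)$ blocks and size $O(h_J)$, that has the following property. Let $E,E'$ be the projectors onto $\mathcal T_J,\mathcal T_J'$. There are a projector $P$ and a Hermitian operator $M$, both supported on $\mathcal Q$, and a unitary $V$ on $\mathcal H$, such that

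$$MP=P,\qquad\|M-P\|\le2N^{-1/2},\qquad V(P+E)V^*=P+E',$$

with $\ell(M)=O(N)$ and $\ell(V)=O(1)$.

*Proof* Renumber so that $J=0$. Let $[x_{ji}\times y_{ji}]$, $i=1,\dots,8$, be the blocks of $\mathcal T_j\oplus\mathcal T_j'$. Put

$$\mathcal Q_0=\bigoplus_{i=1}^8\Big[\sum_{j\ge1}3^jx_{ji}\times\sum_{j\ge1}3^jy_{ji}\Big],\qquad\mathcal H_0=\mathcal T_0\oplus\mathcal T_0'\oplus\mathcal Q_0 .$$

These figures have size $O(h_0)$, because $\sum_j(3/4)^j$ converges. Let $\mathcal H=\mathcal H_0\oplus\mathcal H_0$, with $E,E'$ referring to the first copy.

Define an isometry $\iota:\bigoplus_{j\ge0}(\mathcal T_j\oplus\mathcal T_j')\to\mathcal H_0$ as follows. It is the identity for $j=0$. For $j\ge1$, it sends $Y\in[x_{ji}\times y_{ji}]$ to $3^{-j/2}I_{3^j}\otimes Y$, placed in the $j$th diagonal position of the $i$th block of $\mathcal Q_0$.

Let $\pi_j$ be the irreducible representation of $SO(3)$ of dimension $3^j$. The group acts on each block of $\mathcal Q_0$ by the single term

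$$X\mapsto\Big(\bigoplus_j\pi_j(g)\otimes I_{x_{ji}}\Big)X\Big(\bigoplus_j\pi_j(g)\otimes I_{y_{ji}}\Big)^* .$$

By Schur's lemma, the fixed space is the image under $\iota$ of the levels $j\ge1$. Let $P$ project onto this space and let $M$ average the actions of $g_1,\dots,g_N$. Both act on the first copy of $\mathcal Q_0$ and are zero elsewhere. The quoted theorem gives the assertions about $M$.

To construct $V$, let $\theta=\bigoplus_j\theta_j$ and sort its pieces into $O(1)$ families. Each piece of $\theta_0$ is a family by itself. Every other family contains at most one piece of each $\theta_j$, going from block $(j+e,i)$ to block $(j+e',i')$, where $e,e'\in\{0,1\}$ and $i,i'$ depend only on the family.

Write the pieces of a family $f$ as $Y\mapsto A_jYB_j^{\mathrm T}$, with partial permutation matrices $A_j,B_j$, and let $\theta^f$ be their sum. Define $v_f$ on $\mathcal H_0$ in three cases.

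- If $e=e'$, let $v_f(X)=AXB^{\mathrm T}$, where $A$ and $B$ act between the corresponding levels by $I\otimes A_j$ and $I\otimes B_j$.
- If $(e,e')=(0,1)$, let $v_f(X)=3^{-1/2}\sum_{k=1}^3A^{(k)}XB^{(k)\mathrm T}$. Here $A^{(k)}$ and $B^{(k)}$ act from level $j$ to level $j+1$ by $\mathbf e_k\otimes I_{3^j}\otimes A_j$ and $\mathbf e_k\otimes I_{3^j}\otimes B_j$, with $\mathbf e_k$ the standard basis of $\mathbb C^3$.
- If $(e,e')=(1,0)$, take the adjoint of the preceding construction for the inverse pieces.

Direct multiplication shows that $v_f$ is a partial isometry of length at most 3, with $v_f\iota=\iota\theta^f$ and $v_f^*\iota=\iota(\theta^f)^*$. Thus

$$\sigma_f=\begin{bmatrix}I-v_f^*v_f&v_f^*\\ v_f&I-v_fv_f^*\end{bmatrix}$$

is a unitary on $\mathcal H$ of length $O(1)$.

Let $Y$ be a matrix unit in a source piece of family $f$. Then $\sigma_f$ sends $(\iota Y,0)$ to $(0,\iota\theta Y)$. Every other $\sigma_{f'}$ fixes both vectors, because the pieces are disjoint in the source and in the target. Let $V$ be the product of all the $\sigma_f$, followed by the exchange of the two copies of $\mathcal H_0$. Then $V(\iota Y,0)=(\iota\theta Y,0)$. By (7), $V$ maps the range of $P+E$ onto that of $P+E'$. □

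Using $M$ directly in place of $P$ gives only the error bound $O(N^{-1/2})$ at length $O(N)$. The next two lemmas nearly double this exponent. They rely on the fact that the squared modulus of a complex polynomial can match about twice as many Taylor coefficients as its degree.

*Lemma 6:* For each integer $d\ge1$, there are a real polynomial $w(c,x)$ and a polynomial $g(c,x)$ of degree $d+1$ in $x$, with complex coefficients smooth in $c\in[0,4]$, such that $g(c,0)=1$ and

$$\big(1-cx(1-x)\big)|g(c,x)|^2=1+x^{2d}(1-x)w(c,x),\qquad x\in\mathbb R. \tag{8}$$

*Proof* Let $f_0$ be the Taylor polynomial of degree $2d-1$ in $x$ of $1/(1-cx(1-x))$. Put

$$f_1=f_0+(1-f_0(c,1))x^{2d},\qquad f=f_1+\alpha x^{2d}(1-x)^2 .$$

The polynomial $f_1$ has degree at most $2d$ in $x$ and equals 1 at $x=0$ and $x=1$. So $f>0$ on $[0,4]\times\mathbb R$ for a sufficiently large constant $\alpha$. Moreover, $(1-cx(1-x))f-1$ is divisible by $x^{2d}(1-x)$.

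Let $g=\prod(1-x/\zeta)$, over the $d+1$ roots $\zeta$ of $f(c,\cdot)$ in the upper half-plane. Then $|g|^2=f$ for real $x$. The power sums of the numbers $1/\zeta$ are integrals over a fixed contour, so the coefficients of $g$ are smooth in $c$. □

*Lemma 7:* Let $d\ge1$ and $L=N^d$. For every $J\ge0$ there are a figure $\mathcal K$, with $O(1)$ blocks and size $O(Lh_J)$, and a map

$$\mathcal W:\mathcal T_J\oplus\mathcal K\to\mathcal T_J'\oplus\mathcal K$$

of length $O_d(N^{d+2})$ and defect $O_d(N^{-d})$.

*Proof* Use the objects of Lemma 5. Regard $\mathbb C^{L+1}\otimes\mathcal H$ as a figure with $O(1)$ blocks by stacking copies $0,\dots,L$ of each block vertically. Then $\ell(S\otimes T)\le\ell(T)$ for every matrix $S$ of order $L+1$.

Let $\mathbf E,\mathbf E'$ be the projectors $E,E'$ in copy 0. Their kernels are $\mathcal T_J'\oplus\mathcal K$ and $\mathcal T_J\oplus\mathcal K$, respectively, where $\mathcal K=\mathcal Q\oplus(\mathbb C^L\otimes\mathcal H)$. Define the unitary shift

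$$Z(\xi_0,\dots,\xi_L)=(V\xi_L,\xi_0,\dots,\xi_{L-1}).$$

*Step 1: a first approximation.* For $0\le\tau\le1$, put

$$x(\tau)=(1-\tau)(M+E)+\tau V^*(M+E')V,\qquad y(\tau)=x(\tau)-x(\tau)^2 .$$

The Hermitian operator $x(\tau)$ is the identity on the range of $P+E$ and has norm at most $2N^{-1/2}<1$ on its orthogonal complement. Hence

$$\|x(\tau)^{2d}(I-x(\tau))\|=O_d(1/L). \tag{9}$$

Let $\mathbf x=\mathrm{diag}[x(i/L)]$ and $\mathbf y=\mathrm{diag}[y(i/L)]$, and set

$$\mathcal W_0=(I-\mathbf x-\mathbf E')+Z\mathbf x .$$

We have $\mathbf E\mathcal W_0=0$, because $E(I-x(0))=0$ and $EVx(1)=E(M+E')V=0$. Also,

$$(I-\mathbf x-\mathbf E')^2+\mathbf x^2=I-\mathbf E'-2\mathbf y,\qquad(I-\mathbf x-\mathbf E')Z\mathbf x=\mathbf yZ+O(1/L).$$

In the second identity, the $(i,i-1)$ entries differ by $O(1/L)$, and the $(0,L)$ entries both equal $(M-M^2)V$. Therefore

$$\mathcal W_0^*\mathcal W_0=I-\mathbf E'-2\mathbf y+\mathbf yZ+Z^*\mathbf y+O(1/L). \tag{10}$$

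*Step 2: slowly varying operators.* A *symbol* is a smooth function $\Gamma(\tau,z)=\sum_k\Gamma_k(\tau)z^k$ on $[0,1]\times\{|z|=1\}$, with values in the operators on $\mathcal H$, such that $\Gamma(1,z)=V^*\Gamma(0,z)V$. Put

$$[\Gamma]=\sum_k\mathrm{diag}[\Gamma_k(i/L)]Z^k,\qquad\text{so that}\qquad\|[\Gamma]\|\le\sum_k\sup_\tau\|\Gamma_k(\tau)\|.$$

By the boundary condition, the commutator of $Z^j$ with $\mathrm{diag}[\Gamma_k(i/L)]$ has norm at most $|j|\sup_\tau\|\partial_\tau\Gamma_k\|/L$. Summing the Fourier series gives

$$[\Gamma][\Psi]=[\Gamma\Psi]+O(1/L),\qquad[\Gamma]^*=[\Gamma^*]+O(1/L). \tag{11}$$

Here the constants depend only on bounds for the derivatives of order at most four. In the same sense, discarding the terms with $|k|>L$ changes $[\Gamma]$ by $O(1/L)$.

Since $y(0)=M-M^2$ and $y(1)=V^*y(0)V$, the function $y$ is a symbol. With $c=2-z-z^{-1}\in[0,4]$, (10) becomes

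$$\mathcal W_0^*\mathcal W_0=[I-cy]-\mathbf E'+O(1/L). \tag{12}$$

*Step 3: the correction.* By (8), $g(c,1)=e^{\mathrm i\phi(c)}$ for a smooth real function $\phi$. Define

$$\Omega=e^{-\mathrm i(1-\tau)\phi(c)E}\,e^{-\mathrm i\tau\phi(c)V^*E'V},\qquad\Gamma=g(c,x(\tau))\,\Omega .$$

Then $\Gamma(0,z)=g(c,M)$ and $\Gamma(1,z)=V^*g(c,M)V$. So $\Gamma$ is a symbol, and its derivatives of order at most four are $O_d(1)$. Since $E'g(c,M)=E'$, we have $\mathbf E'[\Gamma]=\mathbf E'$. By (8),

$$\Gamma^*(I-cy)\Gamma=I+\Omega^*x^{2d}(I-x)w(c,x)\Omega .$$

By (9), the last term and its first two derivatives in $z$ are $O_d(1/L)$. The associated operator therefore has norm $O_d(1/L)$. With (11) and (12), this gives

$$[\Gamma]^*\mathcal W_0^*\mathcal W_0[\Gamma]=I-\mathbf E'+O_d(1/L).$$

Truncate $[\Gamma]$ to $|k|\le L$, multiply on the left by $\mathcal W_0$, and restrict to $\ker\mathbf E'$. The resulting map $\mathcal W$ takes values in $\ker\mathbf E$ and has defect $O_d(1/L)$.

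*Step 4: the length.* The symbol $\Gamma$ is a combination, with scalar functions as coefficients, of $O_d(1)$ fixed words in $M,E,E',V,V^*$. Each word has $O_d(1)$ letters and contains $M$ at most $d+1$ times. For $|k|\le L$,

$$Z^k=\sum_{e=-1}^1S_{k,e}\otimes V^e$$

with matrices $S_{k,e}$ of order $L+1$. After equal words are collected, the truncated $[\Gamma]$ is a sum of $O_d(1)$ operators $S\otimes T$ with $\ell(T)=O_d(N^{d+1})$. Likewise $\ell(\mathcal W_0)=O(N)$. Separating copy 0 from the other copies costs a constant factor, so $\ell(\mathcal W)=O_d(N^{d+2})$. □

*Theorem 2:* For every $\eta>0$ there is a constant $C_\eta$ with the following property. If $mn=rs$ and $0<\varepsilon<1$, then there is a real operator $\mathcal L:\mathbb R^{m\times n}\to\mathbb R^{r\times s}$ with at most

$$\max\{r/m,\ m/r\}+C_\eta\varepsilon^{-1-\eta}$$

terms, all plain, such that $\|I-\mathcal L^*\mathcal L\|\le\varepsilon$. For this equation, the GI algorithm with $\mu=p$ has $\rho\le\varepsilon$.

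*Proof* By taking adjoints, assume that $r\ge m$. Write $r/m=a/b$ in lowest terms. Then $(m,n,r,s)=(bk,al,ak,bl)$ for some integers $k,l$. Tensoring the left coefficients with $I_k$ and the right coefficients with $I_l$ preserves the defect. So it suffices to map $\mathbb R^{b\times a}$ to $\mathbb R^{a\times b}$.

Remove $\lfloor a/b\rfloor-1$ squares of side $b$ from both rectangles, at one term each. We may now assume that $b\le a<2b$. If $b$ is below an absolute constant, move the entries one at a time. Assume therefore that $b$ is large.

A real $x\times y$ block dissects into blocks of sizes $2\lfloor x/2\rfloor\times y$ and $2(x\bmod2)\times\lfloor y/2\rfloor$, with one entry left over if $xy$ is odd. Match the leftover entries, if any, and identify $\mathbb R^{2x\times y}$ with $\mathbb C^{x\times y}$. A complex term $AXB=AX\,\mathrm{Re}B+\mathrm iAX\,\mathrm{Im}B$ costs two real terms. It remains to connect two complex figures $\mathcal T,\mathcal T'$, each with two blocks, sides at most $2b$, and dimension $\lfloor ab/2\rfloor\ge b^2/3$.

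Let $C_0$ be an absolute integer constant specified below. Let $h_0$ be the largest power of 4 not exceeding $b/(2C_0+4)$. Lemma 4 produces $\mathcal T_0,\mathcal T_0'$ and at least $b^2/(3h_0^2)-4\ge C_0^2$ common squares. Thus dissections with $O(1)$ pieces turn the two figures into

$$\mathcal T_0\oplus[C_0h_0\times C_0h_0]\oplus\mathcal S\qquad\text{and}\qquad\mathcal T_0'\oplus[C_0h_0\times C_0h_0]\oplus\mathcal S, \tag{13}$$

where $\mathcal S$ has $O(1)$ blocks.

Put $d=\lceil3/\eta\rceil$, $L=N^d$, $J=\lceil\log_4L\rceil$ and $\mathcal C=\bigoplus_{0<j<J}(\mathcal T_j\oplus\mathcal T_j')$. The sum of the maps (7) for $j<J$ is a dissection

$$\mathcal T_0\oplus\mathcal C\oplus\mathcal T_J'\to\mathcal T_0'\oplus\mathcal C\oplus\mathcal T_J$$

with $O(J)$ pieces. Add $\mathcal K$ to both sides and then apply Lemma 7 to $\mathcal T_J\oplus\mathcal K$. We obtain a map

$$\mathcal T_0\oplus\mathcal K_1\to\mathcal T_0'\oplus\mathcal K_1,\qquad\mathcal K_1=\mathcal C\oplus\mathcal T_J'\oplus\mathcal K,$$

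of defect $O_d(N^{-d})$.

Since $Lh_J\le h_0$, the size of $\mathcal K_1$ is at most $h_0$ times an absolute constant, which we take as $C_0$. Place the $O(J)$ blocks of $\mathcal K_1$ along the diagonal of the large square in (13). The rest of that square splits into $O(J)$ submatrices. Extend the map by the identity on these submatrices and on $\mathcal S$.

The resulting map has defect $O_d(N^{-d})$ and length $O_d(J^{O(1)}N^{d+2})=O_d(N^{d+3})$. Consecutive primes congruent to 1 modulo 4 have bounded ratios, so some admissible $N=O_d(\varepsilon^{-1/d})$ makes the defect at most $\varepsilon$. The length is then $O_d(\varepsilon^{-1-3/d})$, and $3/d\le\eta$. □

## IV. Examples

*Example 1* Take

$$m=n=k(k+1),\qquad r=(k+1)^2,\qquad s=k^2 .$$

The unknown is square, and the right-hand side is almost square. The ratios $r/m=(k+1)/k$ and $s/m=k/(k+1)$ eventually leave every finite set.

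Let $\rho_t(k)$ be the infimum of $\rho$ over all $t$-term equations of these sizes and all step sizes. After adjusting $C_\eta$, Corollary 1 and Theorem 2 give, for every $t$ and every $\eta>0$,

$$\frac1{20t}\le\liminf_{k\to\infty}\rho_t(k)\le\sup_k\rho_t(k)\le C_\eta t^{-1+\eta}.$$

In particular, an absolute number of terms gives condition number at most $1.01$ for every $k$. No fixed number of terms gives condition number 1 for infinitely many $k$.

*Example 2* Both exceptions in Theorem 1 are needed. The equation $X=F$ has $r/m=1$, the equation $X^{\mathrm T}=F$ has $s/m=1$, and both allow $\rho=0$.

If all terms are plain, the condition on $s/m$ can be dropped. Indeed, tensoring the right coefficients with $I_l$ multiplies $s/m$ by $l$ and changes neither the norms nor the condition number. So for an unknown of size $k\times(k+1)$ and a right-hand side of size $(k+1)\times k$, one transposed term gives $\rho=0$, whereas any $t$ plain terms give $\rho>1/(20t)$ once $k$ is large.

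*Example 3* For the sizes of Example 1 and large $t$, Theorem 2 gives a $t$-term operator with defect $O_\eta(t^{-1+\eta})$. Starting from zero with $\mu=p$, $j$ GI steps produce $\mathcal M(F)$, where $\mathcal M$ is a combination of the operators $(\mathcal L^*\mathcal L)^i\mathcal L^*$ with $i<j$. Thus $\mathcal M$ has $u=jt^{2j-1}$ terms, and both norms in (5) are

$$O_{j,\eta}\big(t^{-j(1-\eta)}\big)=O_{j,\eta}\big((tu)^{-(1-\eta)/2}\big).$$

The exponent $1/2$ in Theorem 1 is therefore optimal. On these equations, the GI algorithm itself nearly attains it for every fixed number of steps.

## V. Conclusions

The sizes and the number of terms of a matrix equation can limit the convergence of the GI algorithm, whatever its coefficients. Over sizes with $mn=rs$ and $1/2\le r/m\le2$, the worst value of the best attainable contraction factor is $t^{-1+o(1)}$.

The proof counts the exceptional ratios but does not list them, and the constants in the construction are large. The lower bound does not address $rs>mn$, or methods that depend nonlinearly on $F$, such as conjugate gradients. Whether the factor $t^\eta$ in the upper bound can be removed remains open.
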